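# Second derivatives in sparse optimal control of a quasilinear elliptic PDE in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L^2$-tracking for the equation $-\nabla\cdot\xi(y)\rho\nabla y=u$ with measure controls in dimension three, in Hoppe's setting with $\xi\in C^1$. Let $\rho$ be piecewise Dini continuous, let the interfaces and the Neumann boundary be piecewise flat, and let the desired state belong to $L^s$, $s>3$. We prove that the reduced tracking functional is twice continuously Fréchet differentiable on the space of measures if and only if $\xi'$ is bounded. This holds although the formal second derivative need not be an integrable expression, and the Dini condition cannot be weakened to any other concave modulus. Second-order optimality conditions follow. Under further assumptions, covering periodic $\xi$, we also obtain a no-gap condition at nondegenerate finite sums of Dirac measures.

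## 1. Introduction

The subject of this paper is the following problem on a domain $\Omega\subset\mathbb R^3$:

$$\text{(P)}\qquad \min_{u\in\mathcal M_D(\overline\Omega)}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\gamma\|u\|_{\mathcal M_D(\overline\Omega)},$$

$$\text{(Eq)}\qquad\text{s.t.}\quad -\nabla\cdot\xi(y)\rho\nabla y=u\ \text{ in }\Omega\cup\Gamma_N,\qquad y=0\ \text{ on }\Gamma_D.$$

Hoppe [8] analyzed it by means of the Kirchhoff transform. Put $A=-\nabla\cdot\rho\nabla$, $\Xi(t)=\int_0^t\xi$, and $Y=\Xi^{-1}$. The state is $y=S(u)=Y(w)$ with $w=A^{-1}u$. The formal second derivative of $F(u)=\frac12\|S(u)-y_d\|_{L^2}^2$ is

$$\int_\Omega\big[Y'(w)^2+Y''(w)(y-y_d)\big]z_1z_2\,dx,\qquad z_i=A^{-1}v_i. \tag{1.1}$$

In dimension three each of $y,z_1,z_2$ may behave like $1/|x|$. If $\xi'(0)\neq0$, then $S$ is not twice differentiable into $L^2$. If $\xi=2+\sin$, $\rho$ is the identity, $y_d=0$, and $u=v_1=v_2$ is a Dirac measure, then (1.1) does not exist as a Lebesgue integral. The second-order theory of [8] is accordingly confined to dimension at most two, or to controls with bounded states, which excludes point sources.

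We ask whether $F$ is nevertheless twice differentiable. Under the assumptions of Section 1.1, the answer is as follows.

- For $y_d\in L^s$, $s>3$, the functional $F$ is $C^2$ on the whole measure space exactly when $\xi'$ is bounded. If $\xi'$ is unbounded, $F'$ is not Lipschitz continuous on any ball. If $y_d$ also has finitely many poles, the equivalence holds on the open dense set of controls with atoms at these poles (Theorem 3.2).
- The Dini condition on $\rho$ is sharp. For every concave non-Dini modulus and every nonconstant periodic $\xi\in C^2$, there is a scalar $\rho$ with that modulus for which $F$ is not twice differentiable along a line (Theorem 3.3).
- For bounded $\xi'$, second-order conditions of the type given in [8] hold for (P) itself (Theorem 4.1). Suppose also that $\Xi$ is linear up to a bounded function, and consider a stationary finite sum of interior Dirac measures with nondegenerate adjoint state. Then quadratic growth is equivalent to positive definiteness of a finite matrix (Theorem 4.3).

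The reason is a cancellation. Potentials of measures are close to being homogeneous of degree $-1$, with an error that is summable over all scales. Hence the critical term $Y''(w)w$ can be replaced by the radial derivative of the bounded function $-Y'(w)$, and integrated by parts.

Controls in measure spaces were studied for linear elliptic equations in, e.g., [1, 11], and for semilinear ones in [2]. Second-order conditions for sources at prescribed points are given in [10] and, for an exponential nonlinearity in the plane, in [9]. For quasilinear equations with $L^p$-controls see [6]. The closest no-gap result for freely placed Dirac measures is that of Wachsmuth and Walter [14]. It requires a $C^{1}$ observation kernel and a $C^2$ loss on a Hilbert space, and neither is available here. Our summability estimate is a Hardy-type inequality whose two terms are not integrable separately. Different inequalities with this feature appear in [3, 4]. We know of no earlier proof that $F$ is twice differentiable when (1.1) diverges.

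Section 2 contains the linear estimates and Section 3 the differentiability results. Section 4 is devoted to optimality conditions.

**1.1. Notation and Assumptions.** We write $\mathcal M=\mathcal M_D(\overline\Omega)$ for the finite Radon measures on $\Omega\cup\Gamma_N$, and $\|u\|$ for their norm. The symbol $\lesssim$ denotes an inequality up to a constant depending on the fixed data. In norms and integrals, balls $B_t(a)$ are intersected with $\Omega$. We put $r_a(x)=|x-a|$, and fix a smooth $\zeta\colon[0,\infty)\to[0,1]$ with $\zeta=1$ on $[0,\frac12]$ and $\zeta=0$ on $[\frac34,\infty)$.

Our first assumption is the setting of [8], with $\xi$ differentiable.

**Assumption 1.1.** The domain $\Omega\subset\mathbb R^3$ is bounded, $\Omega\cup\Gamma_N$ is regular in the sense of Gröger, and the closed set $\Gamma_D=\partial\Omega\setminus\Gamma_N$ has positive surface measure. The function $\xi\in C^1(\mathbb R)$ lies between two positive constants. The matrix $\rho$ is measurable, bounded, and uniformly elliptic. For some $\bar q>3$, the map $A^*=-\nabla\cdot\rho^T\nabla\colon W_D^{1,\bar q}\to W_D^{-1,\bar q}$ is an isomorphism.

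By interpolation we may take $\bar q\le6$. Set $q=\bar q'\in[\frac65,\frac32)$ and $\alpha=1-3/\bar q=3/q-2>0$. Then $A\colon W_D^{1,p}\to W_D^{-1,p}$ is an isomorphism for $p\in[q,2]$ [8, Proposition 2.2]. For $a\in\overline\Omega$ let $G_a=A^{-1}\delta_a$, so that $G_a=0$ if $a\in\Gamma_D$.

**Assumption 1.2.** There is a finite, possibly empty, union $\Pi$ of planes with $\Gamma_N\subset\Pi$. On each component of $\Omega\setminus\Pi$ we have $|\rho(x)-\rho(x')|\le\omega(|x-x'|)$, where $\omega$ is nondecreasing and $\int_0^1\omega(t)\,dt/t<\infty$.

This admits Dirichlet problems on Lipschitz domains with Hölder continuous $\rho$. It also admits the polyhedral configurations with piecewise constant $\rho$ and mixed boundary conditions that satisfy Assumption 1.1.

**Assumption 1.3.** We have $\gamma>0$ and $y_d=y_0+\sum_{i=1}^m\beta_iG_{c_i}$. Here $y_0\in L^s(\Omega)$ with $3<s<\infty$, $m\ge0$, $\beta_i\in\mathbb R$, and the points $c_i\in\Omega\cup\Gamma_N$ are distinct.

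The set
$$\mathcal U=\{u\in\mathcal M:\ u(\{c_i\})\ne0\text{ for }i=1,\dots,m\}$$
is open and dense, and equals $\mathcal M$ if $m=0$. Assumptions 1.1–1.3 are in force everywhere except in Section 3.3.

The function $Y'$ lies between two positive constants, and $Y''=-(\xi'/\xi^3)\circ Y$. By [8, Section 3], $F$ is $C^1$ on $\mathcal M$, with
$$F'(u)v=\int_\Omega Y'(w)(Y(w)-y_d)\,A^{-1}v\,dx.$$

## 2. Estimates for the linear equation

We first collect bounds for $G_a$. Section 2.2 turns them into the Hardy-type inequality, and Section 2.3 supplies cutoff functions adapted to $A$.

**2.1. The Green function.** The following bounds are classical in nature. We derive them from Assumption 1.1.

**Lemma 2.1.** *For $a,b\in\overline\Omega$ and $t>0$,*
$$\|G_a-G_b\|_{W^{1,q}}\lesssim|a-b|^\alpha,\qquad \|\nabla G_a\|_{L^q(B_t(b))}\lesssim t^\alpha, \tag{2.1}$$
$$|G_a|\lesssim r_a^{-1},\qquad\|\nabla G_a\|_{L^2(\Omega\setminus B_t(a))}\lesssim t^{-1/2}. \tag{2.2}$$

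*Proof.* The first bound follows from $W^{1,\bar q}\hookrightarrow C^{0,\alpha}$. Let $t\le\operatorname{diam}\Omega$, and let $\delta_{a,t}$ be normalized Lebesgue measure on $\Omega\cap B_t(a)$. Then
$$\|\delta_a-\delta_{a,t}\|_{W_D^{-1,q}}\lesssim t^\alpha,\qquad\|\delta_{a,t}\|_{W_D^{-1,2}}\lesssim t^{-1/2}.$$
So $G_a$ is the sum of a function with $W^{1,q}$-norm $\lesssim t^\alpha$ and one with $H^1$-norm $\lesssim t^{-1/2}$. The inequalities of Hölder and Sobolev give the rest of (2.1), as well as
$$\|G_a\|_{L^2(B_t(a))}+\|\nabla G_a\|_{L^{6/5}(B_t(a))}\lesssim t^{1/2}.$$

For $\eta=1-\zeta(r_a/t)$ we have
$$\langle A(\eta G_a),\varphi\rangle=\int f\cdot\nabla\varphi+f_0\varphi,\qquad f=G_a\rho\nabla\eta,\quad f_0=-\rho\nabla G_a\cdot\nabla\eta.$$
Hence $\|\eta G_a\|_{H^1}\lesssim t^{-1/2}$. Using this with $t/2$ in place of $t$, we get $\|f\|_{L^6}+\|f_0\|_{L^2}\lesssim t^{-3/2}$. Stampacchia's truncation estimate [13] states that
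$$\|\eta G_a\|_{L^\infty}\le\lambda+C(\|f\|_{L^6}+\|f_0\|_{L^2})\,|\{|\eta G_a|>\lambda\}|^{1/6}\qquad(\lambda>0).$$
For $\lambda=1/t$ the last factor is at most $t\|\eta G_a\|_{L^6}\lesssim t^{1/2}$. This proves (2.2). ∎

We have $A^{-1}u=\int G_b\,du(b)$ in $W^{1,q}$, so linear estimates need only be checked on Dirac measures. Define
$$\mathcal N_a(\phi;O)=\int_O\big(|\phi|+r_a|\nabla\phi|\big)r_a^{-2}\,dx.$$
Hölder's and Sobolev's inequalities yield
$$\begin{aligned}\mathcal N_a(\phi;B_t(a))&\lesssim t^{1/2}\big(\|\phi\|_{L^6(B_t(a))}+\|\nabla\phi\|_{L^2(B_t(a))}\big),\\ \mathcal N_a(\phi;\Omega\setminus B_t(a))&\lesssim t^{-\alpha}\|\phi\|_{W^{1,q}}.\end{aligned}\tag{2.3}$$
By Lemma 2.1, for all $a,b,t$,
$$\mathcal N_a(G_b;B_{2t}(a)\setminus B_t(a))\lesssim1. \tag{2.4}$$
If $\ell=|a-b|>0$, then (2.1)–(2.4) give
$$\mathcal N_a(G_b;B_t(a))\lesssim(t/\ell)^{1/2}\quad(t\le2\ell),\qquad \mathcal N_a(G_a-G_b;\Omega\setminus B_\ell(a))\lesssim1. \tag{2.5}$$

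**2.2. A Hardy-type inequality.** The operator
$$E_a\phi=\phi+(x-a)\cdot\nabla\phi$$
annihilates functions that are homogeneous of degree $-1$ about $a$.

**Proposition 2.2.** *For all $a\in\overline\Omega$ and $u\in\mathcal M$, the potential $w=A^{-1}u$ satisfies*
$$\int_\Omega|E_aw|\,r_a^{-2}\,dx\lesssim\|u\|.$$

*Proof.* By (2.5) it suffices to treat $w=G_a$ with $a\in\Omega\cup\Gamma_N$.

*Step 1.* Call a ball $B_R(c)$, $c\in\overline\Omega$, *conical* if it misses $\Gamma_D$ and every plane of $\Pi$ that meets it contains $c$. We claim that then
$$\int_{B_{R/2}(c)}|E_cG_c|\,r_c^{-2}\,dx\lesssim1. \tag{2.6}$$
Let $c=0$. Inside the ball, $\partial\Omega$ lies in $\Pi$. Since $\Omega$ is the interior of its closure, it coincides there with an open cone $K$. Taking the limit of $\rho$ at $0$ in each cell of the ball defines a matrix $\rho_0$ on $K$, homogeneous of degree zero, with $|\rho-\rho_0|\le\omega(r_0)$.

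The functions $G^\lambda(x)=\lambda G_0(\lambda x)$ satisfy (2.2) on $K\cap B_{R/\lambda}$. As $\lambda\to0$ they stay bounded in $W^{1,q}(K\cap B_L)$ for every $L$. Let $U$ be a weak subsequential limit of the averages
$$\frac1n\int_n^{2n}G^{e^{-\tau}}d\tau.$$
Replacing $\tau$ by $\tau+\sigma$ changes these averages by $O(1/n)$, so $U$ is homogeneous of degree $-1$. It inherits (2.2), and
$$\int_K\rho_0\nabla U\cdot\nabla\varphi=\varphi(0)\qquad\forall\varphi\in C_c^\infty(\mathbb R^3).$$

With $\eta=\zeta(r_0/R)$ and $t_k=2^{-k}R$, it follows that $A(\eta U-G_0)=f_*+\sum_{k\ge0}f_k$, where
$$\langle f_*,\varphi\rangle=\int U\rho\nabla\eta\cdot\nabla\varphi-\varphi\rho_0\nabla U\cdot\nabla\eta,\qquad \langle f_k,\varphi\rangle=\int_{B_{t_k}\setminus B_{t_{k+1}}}\eta(\rho-\rho_0)\nabla U\cdot\nabla\varphi.$$
By (2.2),
$$\|f_*\|_{W_D^{-1,2}}\lesssim R^{-1/2},\qquad t_k^{1/2}\|f_k\|_{W_D^{-1,2}}+t_k^{-\alpha}\|f_k\|_{W_D^{-1,q}}\lesssim\omega(t_k).$$
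Apply (2.3) to $A^{-1}f_*$ with $t=R$, and to $A^{-1}f_k$ with $t=t_k$. We obtain
$$\mathcal N_0(\eta U-G_0;B_R)\lesssim1+\sum_k\omega(t_k)\lesssim1.$$
As $E_0U=0$, this proves (2.6).

*Step 2.* Let $\delta=\operatorname{dist}(a,\Gamma_D)$. The integral over $\{r_a>\delta\}$ is bounded by (2.5), with $b$ a nearest point of $\Gamma_D$.

Let $\Pi_1,\dots,\Pi_k$ be the planes at distances $d_1\le\dots\le d_k<\delta$ from $a$. Put $d_0=0$ and $d_{k+1}=\delta$. Since $\Pi$ consists of finitely many planes, there is $\Lambda\ge1$, independent of $a$, such that one of the following holds for each $i$:

- $\Lambda d_i\ge\operatorname{diam}\Omega$;
- $\Pi_1,\dots,\Pi_i$ have a common point $c$ with $\ell:=|a-c|\le\Lambda d_i$. For $i=0$ take $c=a$.

Consider the shell $d_i<r_a<d_{i+1}$. If $d_{i+1}\le16\Lambda d_i$, its contribution is bounded by (2.4).

Otherwise the point $c$ exists. The ball of radius $d_{i+1}/2$ about $c$ contains $a$ and lies in $B_{d_{i+1}}(a)$. It contains a cell inside $\Omega$, so $c\in\overline\Omega$, and it is conical. On $\{2\Lambda d_i<r_a<d_{i+1}/8\}$ the distances $r_a$ and $r_c$ are comparable, and
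$$E_aG_a=E_a(G_a-G_c)+E_cG_c+(c-a)\cdot\nabla G_c.$$
The first two terms are controlled by (2.5) and (2.6). The third is absent if $\ell=0$, and is otherwise controlled by
$$\ell\int_{r_c>\ell}|\nabla G_c|\,r_c^{-2}\lesssim1,$$
which follows from (2.2). The rest of the shell is covered by boundedly many dyadic annuli, to which (2.4) applies. The number of shells is bounded as well. ∎

A variant is needed for the poles of $y_d$. For fixed $c$, put
$$M_u(x)=\int\zeta\big(|b-c|/r_c(x)\big)\,du(b),\qquad e_u=M_uG_c+(x-c)\cdot\nabla w.$$
Then $|M_u|+r_c|\nabla M_u|\lesssim\|u\|$, and $M_u(x)\to u(\{c\})$ as $x\to c$. Testing with $u=\delta_b$ and using (2.4) and (2.5) shows $\int|w-M_uG_c|r_c^{-2}\lesssim\|u\|$. Since $e_u=E_cw-(w-M_uG_c)$, we get
$$\int_\Omega|e_u|\,r_c^{-2}\,dx\lesssim\|u\|. \tag{2.7}$$

**2.3. Cutoff functions.** We use the interior gradient estimate for Dini coefficients; see [7]. If $B_{2t}(c)\subset\Omega\setminus\Pi$, $\psi\in H^1(B_{2t}(c))$, and $A\psi$ or $A^*\psi$ equals a constant $f$ in this ball, then
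$$\|\nabla\psi\|_{L^\infty(B_t(c))}\lesssim t^{-5/2}\|\psi\|_{L^2(B_{2t}(c))}+t|f|. \tag{2.8}$$
The next construction borrows an idea of Cheeger and Colding [5].

**Lemma 2.3.** *Let $c\in\Omega\setminus\Pi$. For small $t$ there is $\phi_t\colon\Omega\to[0,1]$, equal to $1$ on $B_{t/2}(c)$ and to $0$ outside $B_t(c)$, with $t|\nabla\phi_t|+t^2|A\phi_t|\lesssim1$. For $v\in\mathcal M$ and $z=A^{-1}v$,*
$$\|A(\phi_tz)-\phi_tv\|\lesssim\mathcal N_c(z;B_t(c)\setminus B_{t/2}(c)). \tag{2.9}$$

*Proof.* Solve $A\psi=-2t^{-2}\operatorname{tr}\rho(c)$ in $B_{2t}(c)$ with boundary values $r_c^2/t^2$. Then
$$A(\psi-r_c^2/t^2)=\nabla\cdot\big((\rho-\rho(c))\nabla r_c^2/t^2\big),$$
so $|\psi-r_c^2/t^2|\lesssim\omega(2t)$ by the $L^\infty$-estimate of [13]. By (2.8), $|\nabla\psi|\lesssim1/t$ on $B_t(c)$.

Take $\phi_t=T(\psi)$, extended by zero, where $T\colon\mathbb R\to[0,1]$ is smooth, $T=1$ on $(-\infty,\frac13]$, and $T=0$ on $[\frac23,\infty)$. The bounds on $\phi_t$ follow from the chain rule. Estimate (2.9) follows from
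$$A(\phi_tz)=\phi_tv+zA\phi_t-(\rho+\rho^T)\nabla z\cdot\nabla\phi_t.\qquad∎$$

## 3. Second derivative of the reduced functional

We isolate the cancellation in Section 3.1 and apply it to $F$ in Section 3.2. Section 3.3 shows how a non-Dini coefficient destroys it.

**3.1. The cancellation.** For $\Psi\in W^{1,q}_{\rm loc}(\Omega\setminus\{a,b\})$, define
$$[\Psi]_{a,b}=\|r_ar_b\Psi\|_{L^\infty}+\|\min(r_a,r_b)\nabla\Psi\|_{L^q},\qquad[\Psi]_a=[\Psi]_{a,a}.$$
Products $r_a^{-1}r_b^{-1}$ are uniformly bounded in $L^q$. Thus Lemma 2.1 and the product rule give, for all $a,b,c$,
$$[G_aG_b]_{a,b}\lesssim1,\qquad[\lambda\Psi]_{a,b}\lesssim\big\||\lambda|+r_c|\nabla\lambda|\big\|_{L^\infty}[\Psi]_{a,b}, \tag{3.1}$$
$$\Big[\frac{r_b}{r_a+r_b}\Psi\Big]_a+\Big[\frac{r_a}{r_a+r_b}\Psi\Big]_b\lesssim[\Psi]_{a,b},\qquad\|(x-a)\Psi\|_{W^{1,q}}\lesssim[\Psi]_a. \tag{3.2}$$

Write $\|h\|_{C^1}=\sup_{\mathbb R}(|h|+|h'|)$. If this is finite, $w\in W^{1,q}$, $V\in W^{1,q}(\Omega)^3$, and $V\cdot\nabla h(w)\in L^1$, then
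$$\Big|\int_\Omega V\cdot\nabla h(w)\Big|\le\int_\Omega|h(w)||\nabla\cdot V|+\int_{\partial\Omega}|h(w)||V|. \tag{3.3}$$
To see this, apply the divergence theorem to $h(w)V/\max(1,|V|/k)$ and let $k\to\infty$.

**Lemma 3.1.** *Let $w=A^{-1}u$ and $w_n=A^{-1}u_n$. Suppose that the integrands displayed below belong to $L^1$.*

1. *We have*
$$\Big|\int h'(w)w\Psi\Big|\lesssim(1+\|u\|)\|h\|_{C^1}[\Psi]_{a,b}.$$

2. *Let $u_n\to u$ in $\mathcal M$, and let $\|h_n\|_{C^1}$ and $[\Psi_n]_{a_n,b_n}$ be bounded. Assume either that $h_n=0$ on $[-N_n,N_n]$ with $N_n\to\infty$, or that $\operatorname{diam}\operatorname{supp}\Psi_n\to0$. Let $\psi_n=w_n$ for all $n$, or let $\psi_n=G_c$ for all $n$ with $u(\{c\})\neq0$. Then*
$$\int h_n'(w_n)\psi_n\Psi_n\to0.$$

*Proof.* By (3.2) we may assume $a=b$ and $a_n=b_n$.

1. This follows from Proposition 2.2, (3.2), (3.3), the trace theorem, and the identity
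$$\int h'(w)w\Psi=\int h'(w)\,E_aw\,\Psi-\int\Psi\,(x-a)\cdot\nabla h(w). \tag{3.4}$$

2. Let $Z_n=\{|w_n|\ge N_n\}$ in the first case, and $Z_n=\operatorname{supp}\Psi_n$ in the second. All integrands below vanish outside $Z_n$. The volume of $Z_n$ tends to zero. So does the surface measure of $Z_n\cap\partial\Omega$, where in the first case we use that the traces of $w_n$ are bounded in $L^1$. Since $q>1$, the right-hand side of (3.3) tends to zero for each sequence of fields used below. We call the corresponding integrals *negligible*.

*Fixed pole.* Suppose that $a_n=c$ for all $n$, where $c$ is any fixed point if $\psi_n=w_n$.

For $\psi_n=w_n$, use (3.4). By Proposition 2.2, the functions $r_c^{-2}E_cw_n$ converge in $L^1$. Their absolute integrals over $Z_n$ therefore tend to zero. The other term is negligible.

For $\psi_n=G_c$, choose $R$ such that $|M_{u_n}|\ge|u(\{c\})|/2$ on $B_R(c)$ for large $n$. Put $\eta=\zeta(r_c/R)$. The contribution of $(1-\eta)\Psi_n$ is $O(|Z_n|)$. The remaining part equals
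$$\int h_n'(w_n)\,e_{u_n}\frac{\eta\Psi_n}{M_{u_n}}-\int\frac{\eta\Psi_n}{M_{u_n}}\,(x-c)\cdot\nabla h_n(w_n).$$
The first integral tends to zero because $r_c^{-2}e_{u_n}$ converges in $L^1$, by (2.7). The second is negligible by (3.1) and (3.2).

*Moving pole.* It suffices to argue along subsequences. If $\psi_n=w_n$, assume $a_n\to c$. If $\psi_n=G_c$, keep the given $c$. We may assume $\ell_n=|a_n-c|>0$.

Fix $0<\varepsilon<\frac12$ and put $\eta_n=\zeta(r_{a_n}/(\varepsilon\ell_n))$. On the support of $1-\eta_n$ we have $r_c\le(1+2/\varepsilon)r_{a_n}$. Hence $[(1-\eta_n)\Psi_n]_c$ is bounded, and this part tends to zero by the previous case.

It remains to treat $\eta_n\Psi_n$. For $\psi_n=G_c$, its contribution is $O(\varepsilon)$ by (2.2). For $\psi_n=w_n$, apply (3.4) with center $a_n$. Apart from a negligible term, Proposition 2.2 and (2.5) give the bound
$$C\int_{B_{\varepsilon\ell_n}(a_n)}|E_{a_n}w_n|\,r_{a_n}^{-2}\lesssim\|u_n-u\|+\int\min\Big(1,\frac{\varepsilon\ell_n}{|a_n-b|}\Big)^{1/2}d|u|(b).$$
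By dominated convergence, the right-hand side tends to $\varepsilon^{1/2}|u|(\{c\})$. Finally let $\varepsilon\to0$. ∎

**3.2. Differentiability.** For $N\geq1$ let
$$y_d^N=y_0+\sum_i\beta_i\big(1-\zeta(Nr_{c_i})\big)G_{c_i}\in L^s(\Omega).$$

**Theorem 3.2.** *Under Assumptions 1.1–1.3 the following are equivalent.*

*(a) $\xi'$ is bounded.*

*(b) $F$ is twice continuously Fréchet differentiable on $\mathcal U$.*

*(c) $F'$ is Lipschitz continuous on some ball of $\mathcal M$.*

*If they hold, then for $u\in\mathcal U$, $w=A^{-1}u$, and $z_i=A^{-1}v_i$,*
$$F''(u)[v_1,v_2]=\lim_{N\to\infty}\int_\Omega\Big[Y'(w)^2+Y''(w)\big(\zeta(|w|/N)Y(w)-y_d^N\big)\Big]z_1z_2\,dx. \tag{3.5}$$
*If in addition $m=0$, then $\|F''(u)\|\lesssim1+\|u\|$ on all of $\mathcal M$.*

*Proof.* (a)⇒(b). Put $\theta_N(t)=\zeta(|t|/N)Y(t)Y'(t)$, and define
$$D_N(u)v=\int\big(\theta_N(w)-Y'(w)y_d^N\big)A^{-1}v,\qquad H_N(u)[v_1,v_2]=\int\big(\theta_N'(w)-Y''(w)y_d^N\big)z_1z_2.$$
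We have $\|z_1z_2\|_{L^{s'}}\lesssim\|v_1\|\|v_2\|$. The coefficient in $H_N$ depends continuously on $u$ in $L^s$, by dominated convergence. Thus $H_N$ is continuous and is the derivative of $D_N$. Also $D_N(u)v\to F'(u)v$.

We show that $(H_N)$ is uniformly Cauchy on compact subsets of $\mathcal U$. By Fubini's theorem, the norm of $H_N(u)-H_{N'}(u)$ is the supremum of its absolute values on pairs $(\delta_a,\delta_b)$. So let $u_n\to u\in\mathcal U$, let $N_n'\ge N_n\to\infty$, and let $a_n,b_n$ be arbitrary. Set
$$h_n(t)=\big(\zeta(|t|/N_n)-\zeta(|t|/N_n')\big)\frac{Y(t)Y'(t)}t,\qquad\lambda_{n,i}=\zeta(N_nr_{c_i})-\zeta(N_n'r_{c_i}).$$
The functions $h_n$ have compact support and vanish for $|t|\le N_n/2$. They are bounded in $C^1$ by (a). With $\Psi_n=G_{a_n}G_{b_n}$,
$$\begin{aligned}(H_{N_n}-H_{N_n'})(u_n)[\delta_{a_n},\delta_{b_n}]={}&\int h_n(w_n)\Psi_n+\int h_n'(w_n)w_n\Psi_n\\&+\sum_i\beta_i\int Y''(w_n)G_{c_i}\lambda_{n,i}\Psi_n.\end{aligned}$$
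All integrands belong to $L^1$. The first integral tends to zero by Hölder's inequality. The others tend to zero by (3.1) and Lemma 3.1.2, where we take $h=Y'$ in the last sum.

The limit $H=\lim H_N$ is continuous on each compact subset of the metric space $\mathcal U$. Hence it is continuous. Passing to the limit along segments in $\mathcal U$ gives
$$F'(u+v)-F'(u)=\int_0^1H(u+tv)[v,\cdot]\,dt.$$
This proves (b).

Formula (3.5) follows because $\theta_N'-\zeta(|\cdot|/N)YY''$ is uniformly bounded and tends pointwise to $(Y')^2$. If $m=0$, Lemma 3.1.1 gives $\|H_N(u)-H_1(u)\|\lesssim1+\|u\|$, while $\|H_1(u)\|\lesssim1$.

(b)⇒(c) is clear.

(c)⇒(a). Let $F'$ be Lipschitz continuous near $u_0$, and put $w_0=A^{-1}u_0$. Choose $c\in\Omega\setminus\Pi$ that is neither an atom of $u_0$ nor one of the $c_i$. For $\sigma>0$ and large $|\tau|$, set
$$t=\sigma/|\tau|,\qquad w=(1-\phi_t)w_0+\tau\phi_t,\qquad u=Aw.$$
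By Lemma 2.3,
$$\|u-u_0\|\lesssim|u_0|(B_t(c))+\mathcal N_c(w_0;B_t(c)\setminus B_{t/2}(c))+\sigma.$$
The first two terms tend to zero with $t$. For the second, use (2.4), (2.5), and dominated convergence. Fix $\sigma$ so small that $u$ lies in the given ball for all large $|\tau|$.

Take $v=A\phi_{t/2}$, so that $\|v\|\lesssim t$. On the support of $\phi_{t/2}$ we have $w=\tau$. Differentiating $\varepsilon\mapsto F'(u+\varepsilon v)v$ at zero and using the Lipschitz bound gives
$$\Big|\int\big[Y'(\tau)^2+Y''(\tau)(Y(\tau)-y_d)\big]\phi_{t/2}^2\Big|\lesssim t^2.$$
Now
$$|Y(\tau)|\int\phi_{t/2}^2\gtrsim\sigma t^2,\qquad\int|y_d|\phi_{t/2}^2\lesssim t^{3-3/s}=o(t^2).$$
Therefore $Y''(\tau)$ is bounded as $|\tau|\to\infty$, which proves (a). ∎

In particular, the linear growth of $\xi'$ permitted in two dimensions by [8, Assumption 4.1] is too much in three.

**3.3. Sharpness of the Dini condition.** At distance $r$ from a point source, a periodic $\xi$ oscillates with wavelength of order $r^2$. We choose $\rho$ in resonance with this oscillation.

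**Theorem 3.3.** *Let $\Omega$ be the unit ball, $\Gamma_N=\emptyset$, and $y_d=0$. Let $\xi\in C^2(\mathbb R)$ be positive, periodic, and nonconstant. Let $\omega$ be continuous, concave, and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\int_0^1\omega(t)\,dt/t=\infty$. Then there is a scalar $\rho$ satisfying Assumption 1.1 and $|\rho(x)-\rho(x')|\le\omega(|x-x'|)$ for which $f(\mu)=F(\mu\delta_0)$ has no second derivative at $\mu=1$.*

*Proof.* The function $Y'$ is periodic and nonconstant, and $Y(t)=\bar kt+O(1)$ with $\bar k>0$. For small $\varepsilon_0>0$ and $\tau\ge0$, put
$$\varepsilon(\tau)=\varepsilon_0\,\omega\big((1+\tau)^{-2}\big),\qquad\Theta(\tau)=1+\int_0^\tau(1+\varepsilon Y'').$$
Then $\frac12\le\Theta'\le\frac32$. Since $\varepsilon$ is monotone and $Y'$ is bounded, $\Theta(\tau)=\tau+O(1)$. Define
$$\tau(x)=\Theta^{-1}(1/|x|),\qquad\rho(x)=\Theta'(\tau(x))/(4\pi).$$

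Concavity of $\omega$ gives $|\varepsilon'|\le2\varepsilon$. Writing $r=|x|$, we obtain
$$|\rho-1/(4\pi)|\lesssim\varepsilon_0\omega(r^2),\qquad|\partial_r\rho|\lesssim\varepsilon_0\omega(r^2)/r^2.$$
Let $r_2=r_1+\delta$. If $\delta\le r_1^2$, use the second bound. Otherwise $r_2^2\le4\delta$, and we use the first. In both cases $|\rho(r_2)-\rho(r_1)|\lesssim\varepsilon_0\omega(\delta)$. Thus $\rho$ has the required modulus for small $\varepsilon_0$. Assumption 1.1 holds by [8, Example 1.4].

Since $\rho\nabla\tau=\nabla(4\pi|x|)^{-1}$ and $\tau=0$ on $\partial\Omega$, we have $G_0=\tau$. With $\theta=YY'$,
$$f'(\mu)=4\pi\int_0^\infty\theta(\mu\tau)\,\tau\,\Theta'\Theta^{-4}\,d\tau.$$
We have $|\theta(t)|+|\theta''(t)|\lesssim1+|t|$. In the difference quotient, use Taylor's formula for $\tau<1/\delta$ and the bound on $\theta$ for $\tau>1/\delta$. As $\delta\downarrow0$, this gives
$$\frac{f'(1+\delta)-f'(1)}\delta=4\pi\int_1^{1/\delta}\theta'(\tau)\,\tau^2\Theta'\Theta^{-4}\,d\tau+O(1).$$
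Insert $\theta'=\bar k\tau Y''+O(1)$ and $\tau^3\Theta^{-4}=\tau^{-1}+O(\tau^{-2})$. Since $\int_1^TY''\,d\tau/\tau$ stays bounded, the quotient equals
$$4\pi\bar k\int_1^{1/\delta}Y''(\tau)^2\,\frac{\varepsilon(\tau)}\tau\,d\tau+O(1).$$
This tends to infinity. Indeed, $(Y'')^2$ is periodic and not identically zero, while $\varepsilon(\tau)/\tau$ is decreasing and not integrable. ∎

## 4. Second-order optimality conditions in 3D

From now on $\xi'$ is bounded. Put $j(u)=\gamma\|u\|$ and $\hat J=F+j$. Given $\bar u$, let $\bar y=S(\bar u)$, and let $\bar p\in W_D^{1,\bar q}$ be the adjoint state, so that $F'(\bar u)v=\int\bar p\,dv$. We call $\bar u$ *stationary* if
$$|\bar p|\le\gamma,\qquad\gamma\|\bar u\|+\int\bar p\,d\bar u=0.$$
Local solutions are stationary, as in [8, Theorem 3.2]. Section 4.1 treats general controls. Section 4.2 gives a sharper result for point sources.

**4.1. General controls.** Following [2], define for $\tau\ge0$
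$$C_{\bar u}^\tau=\{v\in\mathcal M:\ F'(\bar u)v+j'(\bar u;v)\le\tau\|S'(\bar u)v\|_{L^2}\}.$$
With Theorem 3.2 available, the methods of [2, 8] apply.

**Theorem 4.1.** *Let Assumptions 1.1–1.3 hold, let $\xi'$ be bounded, and let $\bar u\in\mathcal U$ be stationary.*

1. *If $\bar u$ is a local solution of (P) in the norm of $\mathcal M$, then $F''(\bar u)v^2\ge0$ for all $v\in C^0_{\bar u}$.*
2. *Let $\kappa,\tau>0$. Suppose that $F''(u)v^2\ge\kappa\|S'(\bar u)v\|_{L^2}^2$ for all $v\in C^\tau_{\bar u}$ and all $u\in\mathcal U$ in a $W_D^{-1,q}$-ball about $\bar u$. Then*
$$\hat J(u)\ge\hat J(\bar u)+\frac\kappa2\|S'(\bar u)(u-\bar u)\|_{L^2}^2$$
*for all $u\in\mathcal M$ in a smaller such ball.*

*Proof.* 1. Write $v=g\bar u+v_s$ with $v_s$ singular to $|\bar u|$. Then $v\in C_{\bar u}^0$ means $\int\bar p\,dv_s+\gamma\|v_s\|=0$. Let $v_k$ be obtained by truncating $g$ at $\pm k$. For $0<t<1/k$,
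$$\hat J(\bar u+tv_k)-\hat J(\bar u)=\frac{t^2}2F''(\bar u)v_k^2+o(t^2).$$
Let $t\to0$ and then $k\to\infty$.

2. Let $v=u-\bar u$. At most $m$ points of the segment $[\bar u,u]$ lie outside $\mathcal U$, and $F'$ is continuous. If $v\in C_{\bar u}^\tau$, the claim follows by integrating twice along the segment and using convexity of $j$.

Otherwise, we use that $w\mapsto\frac12\|Y(w)-y_d\|_{L^2}^2$ is $C^1$ on $L^2$. This gives
$$\hat J(u)-\hat J(\bar u)\ge\tau\|S'(\bar u)v\|_{L^2}-o(\|A^{-1}v\|_{L^2}).$$
The two norms are comparable and are small when $\|v\|_{W_D^{-1,q}}$ is small. ∎

**4.2. Finitely many point sources.** The hypothesis of Theorem 4.1.2 involves a whole neighborhood of $\bar u$, which is restrictive. For atomic controls, the cancellation allows us to work at $\bar u$ alone. We first estimate dipoles.

**Lemma 4.2.** *Fix $c\in\Omega\setminus\Pi$. For $a\in\overline\Omega\setminus\{c\}$, the function $\Psi=(G_a-G_c)/|a-c|$ satisfies $[\Psi]_{a,c}\lesssim1$, with a constant independent of $a$.*

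*Proof.* Put $\ell=|a-c|$, and fix $R$ with $B_R(c)\subset\Omega\setminus\Pi$. On $B_{4\ell}(c)$ the required bounds follow from Lemma 2.1. If $4\ell>R$, they follow in this way on all of $\Omega$.

Let $4\ell\le t\le R$. If $f\in W_D^{-1,\bar q}$ vanishes on $B_t(c)$ and $p=(A^*)^{-1}f$, then (2.8) gives
$$|\langle f,\Psi\rangle|=|p(a)-p(c)|/\ell\lesssim t^{-5/2}\|p\|_{L^2(B_{t/2}(c))}.$$
For a bounded function $f$, (2.2) gives $|p|\lesssim\|f\|_{L^1}/t$ on $B_{t/2}(c)$. For $f$ in divergence form, use
$$\|p\|_{L^2(B_{t/2}(c))}\lesssim t\|p\|_{L^6}\lesssim t\|f\|_{W_D^{-1,2}}.$$
By duality,
$$\|\Psi\|_{L^\infty(\Omega\setminus B_t(c))}\lesssim t^{-2},\qquad\|\nabla\Psi\|_{L^2(\Omega\setminus B_t(c))}\lesssim t^{-3/2}.$$
Thus the $L^q$-norm of $r_c\nabla\Psi$ on $B_{2t}(c)\setminus B_t(c)$ is $O(t^\alpha)$. Sum over dyadic $t$, using $t=R$ for the region outside $B_R(c)$. ∎

**Theorem 4.3.** *Let Assumptions 1.1–1.3 hold with $m\geq1$ and $c_1,\dots,c_m\in\Omega\setminus\Pi$. Let $\xi'$ be bounded, and let $\Xi(t)-\bar\xi t$ be bounded for some $\bar\xi>0$. Let $\bar u=\sum_i\bar\mu_i\delta_{c_i}$, with all $\bar\mu_i\ne0$, be stationary. Suppose that for some $\kappa>0$*
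$$\gamma-|\bar p(x)|\ge\kappa\min_i|x-c_i|\qquad\forall x\in\overline\Omega. \tag{4.1}$$
*Then the following are equivalent.*

*(a) The matrix $\big(F''(\bar u)[\delta_{c_i},\delta_{c_k}]\big)_{i,k=1}^m$ is positive definite.*

*(b) There are $\delta,\varepsilon>0$ such that*
$$\hat J(u)\ge\hat J(\bar u)+\delta\|S(u)-\bar y\|_{L^2}^2\qquad\forall u\in\mathcal M\ \text{ with }\|S(u)-\bar y\|_{L^2}\le\varepsilon.$$

In particular, (a) makes $\bar u$ a strict $W_D^{-1,q}$-local solution. The condition on $\Xi$ holds for periodic $\xi$. Linear growth in (4.1) is the natural rate, since a right-hand side of order $1/r_{c_i}$ gives $\bar p$ a conical point.

*Proof.* For (b)⇒(a), vary the masses $\bar\mu_i$ and use Theorem 3.2 and the linear independence of the $G_{c_i}$.

Assume (a), and suppose that (b) fails. Since $Y$ is bi-Lipschitz, there are $u_n$ whose potentials satisfy $w_n\to\bar w:=A^{-1}\bar u$ in $L^2$ and
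$$\hat J(u_n)<\hat J(\bar u)+\tfrac1n\|w_n-\bar w\|_{L^2}^2. \tag{4.2}$$
In particular, $\|u_n\|$ is bounded.

*Step 1: Decomposition.* We collapse $u_n$ onto the support of $\bar u$, a device also used in [12]. Let $P$ be a Borel nearest-point map onto $\{c_1,\dots,c_m\}$. Put
$$\tilde u_n=P_\#u_n=\sum_i\mu_{n,i}\delta_{c_i},\qquad\tilde w_n=A^{-1}\tilde u_n,\qquad\ell_n=\int|a-Pa|\,d|u_n|(a).$$
With $\Psi_a=(G_a-G_{Pa})/|a-Pa|$ for $a\neq Pa$,
$$z_n:=w_n-\tilde w_n=\int\Psi_a\,|a-Pa|\,du_n(a). \tag{4.3}$$
Lemma 4.2 gives $\|\Psi_a\|_{L^2}\lesssim|a-Pa|^{-1/2}$. Together with (2.1) and Hölder's inequality, it yields
$$\|z_n\|_{L^1}\lesssim\ell_n,\qquad\|z_n\|_{L^2}\lesssim\ell_n^{1/2},\qquad\|z_n\|_{W^{1,q}}\lesssim\ell_n^\alpha. \tag{4.4}$$

By stationarity,
$$\begin{aligned}\hat J(u_n)-\hat J(\bar u)={}&\Big[\gamma\|u_n\|+\int\bar p\,du_n\Big]+\big[F(\tilde u_n)-F(\bar u)-F'(\bar u)(\tilde u_n-\bar u)\big]\\&+\big[F(u_n)-F(\tilde u_n)-F'(\bar u)(u_n-\tilde u_n)\big].\end{aligned}\tag{4.5}$$
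The first bracket is at least $\kappa\ell_n$, by (4.1). The sum of the other two tends to zero, since $w_n\to\bar w$ in $L^2$. Hence $\ell_n\to0$. By (4.4), $\tilde w_n\to\bar w$ in $L^2$, so $\mu_n\to\bar\mu$. By (a), the second bracket is $\gtrsim|\mu_n-\bar\mu|^2$ for large $n$.

Write $Y(t)=\bar kt+h(t)$, where $\bar k=1/\bar\xi$ and $\|h\|_{C^1}<\infty$. Suppressing the dependence on $x$, define
$$g(t)=h(t)(\bar kt-y_d)+\tfrac12h(t)^2,\qquad g'(t)=h'(t)(\bar kt-y_d)+h(t)Y'(t).$$
The third bracket in (4.5) equals
$$\bar k^2(\tilde w_n-\bar w,z_n)_{L^2}+\frac{\bar k^2}2\|z_n\|_{L^2}^2+T_n,\qquad T_n=\int g(w_n)-g(\tilde w_n)-g'(\bar w)z_n.$$
We may suppose $\ell_n>0$, since this bracket vanishes otherwise. By (4.4), $z_n/\ell_n^{1/2}\rightharpoonup0$ in $L^2$. The scalar product is therefore $|\mu_n-\bar\mu|\,o(\ell_n^{1/2})$.

If $T_n=o(\ell_n)$, it follows that
$$\hat J(u_n)-\hat J(\bar u)\gtrsim\ell_n+|\mu_n-\bar\mu|^2\gtrsim\|w_n-\bar w\|_{L^2}^2,$$
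which contradicts (4.2).

*Step 2: Proof of $T_n=o(\ell_n)$.* Put $\chi_R=\sum_i\zeta(r_{c_i}/R)$ and $L_n=\ell_n^{2/3}$.

For fixed small $R$, Lemma 4.2 and (4.3) give $\|(1-\chi_R)z_n\|_{L^2}\le C_R\ell_n$. The superposition operator of $g'$ is continuous on $L^2$. Hence the part of $T_n$ weighted by $1-\chi_R$ is $o(\ell_n)$. By a diagonal argument, this remains true for some $R=R_n\to0$ with $R_n\ge2L_n$.

The rest of $T_n$ is
$$\begin{aligned}&\int\chi_{2L_n}\big(g(w_n)-g(\tilde w_n)\big)-\int\chi_{R_n}g'(\bar w)z_n\\&\qquad+\int_0^1\!\!\int(\chi_{R_n}-\chi_{2L_n})\,g'(\tilde w_n+\tau z_n)z_n\,dx\,d\tau.\end{aligned}\tag{4.6}$$
Since $|g(t)|\lesssim1+|t|+|y_d|$, (2.2) bounds the first term by $CL_n^2=o(\ell_n)$.

For the other terms, let $\hat u_n\to\bar u$ be any sequence converging in the norm of $\mathcal M$. Let $\lambda_n$ be $\chi_{R_n}$ or $\chi_{R_n}-\chi_{2L_n}$. Then
$$\sup_a\Big|\int\lambda_n\,g'(A^{-1}\hat u_n)\,\Psi_a\Big|\to0. \tag{4.7}$$
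Indeed, the terms $hY'$ and $h'y_0$ of $g'$ are handled by Hölder's inequality. The terms $h'(t)t$ and $h'G_{c_i}$ are covered by Lemma 3.1.2 on each of the $m$ shrinking balls, using Lemma 4.2 and (3.1). Their integrands are in $L^1$ because $\Psi_a\in L^2$.

By (4.3) and (4.7) with $\hat u_n=\bar u$, the second term of (4.6) is $o(\ell_n)$.

For the third term, let $\phi_n$ be the sum of the cutoffs of Lemma 2.3 with centers $c_i$ and radius $L_n$. Put $\hat z_n=(1-\phi_n)z_n$. It agrees with $z_n$ wherever $\chi_{R_n}-\chi_{2L_n}\neq0$. By (2.9), (2.3), and (4.4),
$$\|A\hat z_n\|\lesssim|u_n|\big(\{a:|a-Pa|\ge L_n/2\}\big)+L_n^{-\alpha}\|z_n\|_{W^{1,q}}\lesssim\frac{\ell_n}{L_n}+\Big(\frac{\ell_n}{L_n}\Big)^\alpha\to0.$$
Thus (4.7) applies to $\hat u_n=\tilde u_n+\tau_nA\hat z_n$ for every choice of $\tau_n\in[0,1]$. By (4.3), the third term is $o(\ell_n)$ as well. ∎

We close with local solutions at which the cancellation is needed even to state the second-order condition.

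**Example 4.4.** Let $\Omega$ be the unit ball, $\Gamma_N=\emptyset$, and $\rho$ the identity. Let $\xi\in C^1$ be positive, periodic, and nonconstant. The target $y_d=S(\delta_0)=\bar kG_0+h(G_0)$ satisfies Assumption 1.3.

For $\bar u=\mu\delta_0$ with $0<\mu<1$, the adjoint state is radial, and
$$\Delta\bar p=Y'(\mu G_0)\big(Y(G_0)-Y(\mu G_0)\big)$$
is comparable to $(1-\mu)G_0$. Hence $\partial_r\bar p$ is comparable to $1-\mu$ on $(0,1)$. So $\bar u$ is stationary for $\gamma=-\bar p(0)$, and (4.1) holds. This value of $\gamma$ is positive, depends continuously on $\mu$, and tends to zero as $\mu\uparrow1$.

Since $F(\delta_0)=0$ and $S$ is differentiable into $L^2$,
$$F''(\delta_0)[\delta_0,\delta_0]=\|S'(\delta_0)\delta_0\|_{L^2}^2>0.$$
By continuity of $F''$, condition (a) of Theorem 4.3 holds for $\mu$ near $1$. Consequently, for every small $\gamma>0$, problem (P) has a local solution $\mu\delta_0$ with quadratic growth.

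At each of these solutions, the integrand of (1.1) with $v_1=v_2=\delta_0$ is not in $L^1$, because $\int_1^\infty|Y''(\mu t)|\,dt/t=\infty$.
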